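# FAT TAILS THAT ARE INVISIBLE TO CVaR REGRESSION

Claude

*Autonomous unpublished manuscript*

### Abstract

Regression with a finite, distribution-based deviation measure reduces to least squares when the variables are jointly normal. This paper asks whether the reduction can survive when one of the independent factors behind the variables is not normal. For conditional value-at-risk (CVaR) at any level other than 1/2, it can. We construct symmetric factors with power tails such that the normal formula for CVaR is exact for every combination with independent normal factors. All population regression coefficients in such a model are then those of least squares. For finite CVaR mixtures satisfying a generic nondegeneracy condition, the possible moment indices of such factors are exactly the real zeros of an explicit combination of Kummer functions. For a single level outside a countable set, the two tails must follow the same power law, and a model containing a normal factor can conceal at most one nonnormal factor.

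**Keywords:** *deviation measures, generalized linear regression, conditional value-at-risk, characterizations of normality, fat tails, free boundary problems.*

# 1 Introduction

Rockafellar, Uryasev and Zabarankin [14] proposed fitting $Y\approx c_1X_1+\cdots+c_nX_n+d$ by minimizing a general deviation measure $\mathcal D$ of the residual, with $d$ fixed by matching expectations. One of their motives was that standard deviation overlooks fat tails, and their leading alternatives were CVaR deviation and its mixtures. Their last result [14, Theorem 6] says that for jointly normal variables every finite, distribution-based $\mathcal D$ returns the least-squares coefficients.

We ask about the converse. Suppose the variables are linear combinations of independent factors, and CVaR regression agrees with least squares for every choice of response and regressors. Must the factors be normal? The usual extension of normal theory, to elliptical distributions [5], offers no counterexample, since an elliptical vector with independent components is normal. Moreover CVaR is designed to react to tails, so a fat-tailed factor would seem the easiest departure to detect.

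It turns out that fat-tailed factors can escape detection. At every level $\alpha\ne1/2$ there is a factor with power tails that can be added to any number of normal factors without creating any disagreement with least squares (Theorem 1 and Example 1). At the customary levels its kurtosis can be infinite. Since CVaR regression has the same slopes as quantile regression [15], the latter is deceived as well.

For all but countably many levels, power tails are the only way to escape, and their exponent must belong to an explicit sequence (Theorems 2 and 3). Outside another countable set of levels, two nonnormal factors cannot escape together if a normal factor is present (Theorem 4). Theorems 1 and 2 also cover finite mixtures of levels, under the conditions stated there.

The characterizations closest to this question point toward rigidity. The CVaR values of all linear combinations at *all* levels determine a distribution [10]. For a single functional, a line of work begun by Braverman shows that three independent, identically distributed variables are normal if an absolute moment, of order other than an even integer, is the same for all their unit combinations [4, Chapter 4]. Recently Bieniek, Jelito and Pitera [1] used the expansion of $\mathcal D(G+aU)$, for normal $G$ and small $a$, to recover the variance of $U$. Our question concerns what this function reveals beyond variance. Unlike a moment, CVaR is nonlinear in the distribution, because the quantile moves with $a$.

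Our examples can also be read geometrically, as nonspherical product measures whose zonoid region [10] at one level is a ball. For uniform measures on convex bodies, the existence of such examples is Ulam's floating body problem [7], answered by Ryabogin [16] with different methods. We know of no earlier treatment for product measures.

Several ideas are borrowed. That zeros of an auxiliary function govern the nonnormal solutions of a characterization problem goes back to Linnik [8, Chapter 2]. The Kummer zeros that appear here are known from the work of Breiman [3] and Shepp [17] on Brownian motion between square-root boundaries. Our construction uses a hodograph transformation like that of [2], the Lyapunov–Perron method [11], and de Simon's regularity argument [6].

All results concern population coefficients. The factors we construct are small perturbations of the normal law, and we do not classify the invisible factors at the exceptional levels.

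# 2 Invisible Factors

Random variables belong to $\mathcal L^2$ of an atomless probability space, and $\mathcal L_0^2$ is the subspace of those with mean zero. A *deviation measure* is a sublinear functional that ignores added constants and is positive on nonconstant variables. It is *distribution-based* if it depends only on the law of its argument.

A *factor* is a variable $\xi$ with mean 0 and variance 1. Its *moment index* is $\sup\{q\mid E|\xi|^q<\infty\}$. We write $G$ for a standard normal variable independent of the factors with which it is combined, and $\varphi,\Phi$ for its density and distribution function.

**Definition 1** (invisibility). *A factor $\xi$ is invisible to a finite, distribution-based deviation measure $\mathcal D$ if*
$$\mathcal D(a\xi+bG)=\mathcal D(G)\sqrt{a^2+b^2}\quad\text{for all } a,b\in\mathbb R. \tag{1}$$

Say that $\mathcal D$-regression *agrees with least squares on* a subspace $\mathcal V$ if the two methods give the same coefficients whenever $Y,X_1,\dots,X_n\in\mathcal V$. The following elementary fact is familiar in the setting of norms.

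**Proposition 1** (agreement with least squares). *Let $\mathcal D$ be a finite deviation measure and $\mathcal V\subset\mathcal L_0^2$ a subspace of dimension at least 2. Agreement holds on $\mathcal V$ if and only if $\mathcal D$ is a multiple of standard deviation on $\mathcal V$. In particular, if $\mathcal D$ is distribution-based and $\mathcal V$ is spanned by independent factors $\xi,G_1,\dots,G_N$, with $N\geq1$ and the $G_j$ normal, agreement holds if and only if $\xi$ is invisible.*

**Proof.** Sufficiency is clear. For necessity take orthonormal $U,V\in\mathcal V$ and put $f(\theta)=\mathcal D(U\cos\theta+V\sin\theta)$. The least-squares slope of $U\cos\theta+V\sin\theta$ on $V\cos\theta-U\sin\theta$ is 0, so agreement gives $f(\theta+\delta)\ge f(\theta)\cos\delta$ for $|\delta|<\pi/2$. Iterating, $f(\theta+\delta)\ge f(\theta)\cos^n(\delta/n)$ for any $\delta$ and all large $n$. Letting $n\to\infty$ shows that $f$ is constant. The last assertion follows because combinations of the $G_j$ are normal. $\square$

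Some measures have invisible factors for trivial reasons. Lower semideviation, for instance, equals $\sigma/\sqrt2$ on every symmetric variable. No such explanation is available for the measures considered from now on,
$$\mathcal D=\sum_{i=1}^m\lambda_i\,\mathrm{CVaR}^\Delta_{\alpha_i},\qquad \lambda_i>0,\quad\sum_i\lambda_i=1,\quad 0<\alpha_i<1. \tag{2}$$
For $EX=0$ one has [13]
$$\alpha\,\mathrm{CVaR}_\alpha^\Delta(X)=\min_x\{E(x-X)_+-\alpha x\}, \tag{3}$$
with the minimum attained at an $\alpha$-quantile. Put $z_i=\Phi^{-1}(\alpha_i)$ and $\gamma_i=\lambda_i/\alpha_i$, so that $\mathcal D(G)=\sum_i\gamma_i\varphi(z_i)$. Let $\mathrm{He}_k$ be the Hermite polynomials, $\varphi^{(k)}=(-1)^k\mathrm{He}_k\varphi$.

**Definition 2** (index function and regularity). *For $\operatorname{Re}q>1$ let*
$$W_q(x)=\frac1\pi\int_0^\infty u^{q-2}\cos(ux)\,e^{-u^2/2}\,du,\qquad \Lambda(q)=\sum_i\gamma_iW_q(z_i).$$
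*We call $\Lambda$ the index function of $\mathcal D$. The measure $\mathcal D$ is regular if*
$$h_k:=\sum_i\gamma_i\mathrm{He}_k(z_i)\varphi(z_i)\neq0\quad\text{for all }k\ge1.$$

A single level $\alpha$ is regular unless $\Phi^{-1}(\alpha)$ is a zero of a Hermite polynomial. This excludes countably many levels, among them 1/2. For a mixture containing a regular level, regularity excludes only the weights on countably many hyperplanes. Note that $\Lambda(2)=\mathcal D(G)>0$, and that $\Lambda(k+2)=\pm h_k$ for even $k$.

Introduce
$$Bv=-v''+yv'+2v,\qquad \ell(v)=\sum_i\gamma_i\varphi(z_i)v(z_i).$$
Let $e_q(y)={}_1F_1(1-\frac q2;\frac12;\frac{y^2}2)$, the even solution of $Be_q=qe_q$ with $e_q(0)=1$. Integration by parts gives $W_q''+xW_q'+(q-1)W_q=0$, and hence
$$W_q(x)=W_q(0)e^{-x^2/2}e_q(x),\qquad W_q(0)=\pi^{-1}2^{(q-3)/2}\,\Gamma\big(\tfrac{q-1}2\big). \tag{4}$$
Thus $\Lambda(q)=0$ if and only if $\ell(e_q)=0$.

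Multiplication by $e^{-y^2/4}$ conjugates $B$ to $-d^2/dy^2+y^2/4+3/2$. The standard estimates for such operators [12, Chapter 1] give, as $|q|\to\infty$ and uniformly for bounded $y$,
$$e^{-y^2/4}e_q(y)=\cos(y\sqrt q)+O\big(|q|^{-1/2}e^{|y\operatorname{Im}\sqrt q|}\big). \tag{5}$$
The $y$-derivative of the left side is $O(|q|^{1/2}e^{|y\operatorname{Im}\sqrt q|})$.

**Proposition 2** (zeros of the index function).

(a) *If no $\alpha_i$ equals 1/2, then $\Lambda$ has infinitely many zeros in $(2,\infty)$.*

(b) *For a single level $\alpha\neq1/2$, the zeros of $\Lambda$ are real and simple and form a sequence $2<p_1<p_2<\cdots$. Each $p_j$ is an analytic, strictly decreasing function of $z=|\Phi^{-1}(\alpha)|$. Infinitely many of the $p_j$ are not even integers.*

**Proof.** By (5), for real $q\to\infty$,
$$\ell(e_q)=\sum_i\gamma_i\varphi(z_i)e^{z_i^2/4}\cos(z_i\sqrt q)+o(1).$$
Under (a), the sum is a nonzero almost periodic function of $\sqrt q$ with mean zero. Its upper limit is therefore positive and its lower limit negative, which proves (a).

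In (b), the zeros are the Dirichlet eigenvalues of $B$ on $(-z,z)$ with even eigenfunctions. With these boundary conditions $B-2$ is self-adjoint and positive in $L^2(\varphi\,dy)$, so the zeros are real and exceed 2. At a zero, Green's identity gives
$$\varphi(z)\,e_q'(z)\,\partial_qe_q(z)=\int_0^ze_q^2\varphi\,dy>0.$$
This yields simplicity and, by the implicit function theorem, analyticity and monotonicity.

Finally, the eigenvalue asymptotics of [12, Chapter 2] read
$$p_j=\big((j-\tfrac12)\pi/z\big)^2+z^2/12+3/2+o(1)\quad\text{as } j\to\infty.$$
Suppose all but finitely many $p_j$ were even integers. The limit $2\pi^2/z^2$ of their second differences would then be an integer. Also $z$ would be a zero of a Hermite polynomial, hence algebraic. This contradicts the transcendence of $\pi$. $\square$

We also need the behavior of CVaR near the normal law. For $X\in\mathcal L^2_0$ put
$$\Delta_X(x)=E(x-X)_+-E(x-G)_+,\qquad \|\Delta\|=\max_{k\le2}\sup_x|\Delta^{(k)}(x)|.$$
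For a factor $\xi$ with characteristic function $\chi$, put
$$M(u)=e^{u^2/2}\chi(u),\qquad Z_a=a\xi+\sqrt{1-a^2}\,G,\qquad\Delta_a=\Delta_{Z_a}.$$
Then $Z_a$ has characteristic function $M(au)e^{-u^2/2}$.

**Proposition 3** (expansion near normality). *With $z=\Phi^{-1}(\alpha)$, if $\Delta_X\in C^2$ and $\|\Delta_X\|\to0$, then*
$$\alpha\big[\mathrm{CVaR}^\Delta_\alpha(X)-\mathrm{CVaR}^\Delta_\alpha(G)\big]=\Delta_X(z)-\frac{\Delta_X'(z)^2}{2\varphi(z)}+O(\|\Delta_X\|^3). \tag{6}$$
*For $|a|<1$,*
$$\Delta_a(x)=-\frac1{2\pi}\int_{\mathbb R}e^{-iux}\,\frac{M(au)-1}{u^2}\,e^{-u^2/2}\,du. \tag{7}$$
*If $M(u)-1=O(|u|^s)$ near 0 for some $s\geq 2$, then $\|\Delta_a\|=O(|a|^s)$ as $a\to0$. The hypothesis always holds with $s=2$.*

**Proof.** The minimizer in (3) satisfies $\Phi(x)-\alpha+\Delta_X'(x)=0$, so it is $z+\delta$ with $\delta=O(\|\Delta_X\|)$. For such $\delta$ the expression being minimized equals
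$$\varphi(z)+\Delta_X(z)+\Delta_X'(z)\delta+\tfrac12\varphi(z)\delta^2+O(\|\Delta_X\|^3),$$
which gives (6). The two sides of (7) have the same second derivative, by Fourier inversion, and both vanish at $\pm\infty$. Lastly, since $|\chi|\le1$, the hypothesis implies
$$|M(u)-1|\le C|u|^se^{u^2/2}\quad\text{for all }u. \tag{8}$$
Insert this in (7) and its first two derivatives. $\square$

# 3 Construction of Invisible Factors

To first order, (6) and (7) say that a term $|u|^p$ in $M$ changes $\mathcal D(Z_a)$ by a multiple of $|a|^p\Lambda(p)$. Zeros of $\Lambda$ are thus the natural candidates. The task is to cancel all higher-order effects exactly while keeping a nonnegative density.

**Theorem 1** (existence of invisible factors). *Let $\mathcal D$ be as in (2), with some $\alpha_i\ne1/2$. Suppose $p>2$ is a zero of $\Lambda$ and is not an even integer. Then there is a symmetric factor, invisible to $\mathcal D$, with a bounded positive density satisfying*
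$$f(x)\sim C|x|^{-p-1}\quad\text{as }|x|\to\infty,\qquad C>0.$$

The idea is to set $a=e^{-t}$ and describe $Z_a$ only between its quantiles at the levels $\Phi(\pm\bar z)$, where $\bar z=\max_i|z_i|$. In terms of the ratio $1+w$ of its density to the normal density at corresponding quantiles, invisibility becomes the *linear* condition $\ell(w)=0$ for a nonlinear parabolic equation. We solve that problem for complex time and then recover the whole distribution from $w(0,t)$.

**Proposition 4** (a holomorphic solution). *Under the assumptions of Theorem 1, there are $s\in(p,2p)$ and $C$ with the following property. For every small real $\varepsilon$ there is a smooth function $w(y,t)$, even in $y\in[-\bar z,\bar z]$, holomorphic in $t$ near the half-strip*
$$S=\{\operatorname{Re}t\ge-1,\ |\operatorname{Im}t|\le2\},$$
*and real for real $t$, such that $|w|\le1/2$ and*
$$w_t+(1+w)^2Bw=w^2(1+w),\qquad \ell(w(\cdot,t))=0, \tag{9}$$
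$$|w(0,t)-\varepsilon e^{-pt}|\le C\varepsilon^2e^{-s\operatorname{Re}t}\quad\text{on }S. \tag{10}$$

**Proof.** *Step 1: the operator.* Let $\mathcal H$ be the space of even complex functions in $L^2((-\bar z,\bar z),\varphi\,dy)$. Let $A$ be $B$ on the domain $\{v\in\mathcal H\cap H^2\mid\ell(v)=0\}$. It is closed and densely defined, its graph norm is equivalent to the $H^2$ norm, and $Ae_p=pe_p$. We claim that
$$\|(\zeta+A)^{-1}\|\le C/|\zeta|\quad\text{for }|\arg\zeta|\le3\pi/4\text{ and }|\zeta|\text{ large}. \tag{11}$$

Given $F\in\mathcal H$, let $v_0$ solve $(\zeta+B)v_0=F$ with Dirichlet conditions. Self-adjointness gives $\|v_0\|\le C\|F\|/|\zeta|$ and $\|v_0\|_{H^2}\le C\|F\|$. By interpolation,
$$|\ell(v_0)|\le C\|v_0\|_\infty\le C\|v_0\|^{3/4}\|v_0\|_{H^2}^{1/4}\le C|\zeta|^{-3/4}\|F\|.$$
The terms of $\ell$ with $|z_i|=\bar z$ have positive coefficients, and $\operatorname{Re}\sqrt\zeta\geq|\zeta|^{1/2}\cos(3\pi/8)$. Hence (5) gives
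$$|\ell(e_{-\zeta})|\ge c\,e^{\bar z\operatorname{Re}\sqrt\zeta},\qquad \|e_{-\zeta}\|\le C|\zeta|^{-1/4}e^{\bar z\operatorname{Re}\sqrt\zeta}.$$
The unique solution of $(\zeta+A)v=F$ is $v_0-\ell(v_0)e_{-\zeta}/\ell(e_{-\zeta})$, and (11) follows.

Consequently $A$ has compact resolvent, all but finitely many of its eigenvalues satisfy $|\arg\lambda|<\pi/4$, and $e^{-tA}$ is a holomorphic semigroup for $|\arg t|<\pi/4$; see [11, Chapter 2].

*Step 2: the linear equation.* Fix $s\in(p,2p)$ different from the real part of every eigenvalue. Let $\Pi$ be the finite-rank spectral projection for the eigenvalues with $\operatorname{Re}\lambda<s$. Choose $\theta\in(0,\pi/8)$ so small that $\operatorname{Re}[e^{i\vartheta}(\lambda-s)]$ has the sign of $\operatorname{Re}(\lambda-s)$ for all eigenvalues $\lambda$ and all $|\vartheta|\le\theta$. Using (11) for large $|\omega|$ and compactness otherwise, we get
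$$\big\|(i\omega+e^{i\vartheta}(A-s))^{-1}\big\|\le\frac C{1+|\omega|}\qquad(\omega\in\mathbb R,\ |\vartheta|\le\theta). \tag{12}$$

Let $\Sigma=\{t\neq0\mid|\arg t|<\theta\}$. For a function $v$ on $\Sigma$, write
$$[v]_{\mathcal X}=\sup_{|\vartheta|<\theta}\Big(\int_0^\infty\|v(\tau e^{i\vartheta})\|_{\mathcal X}^2\,d\tau\Big)^{1/2}.$$
Let $\mathcal F$ consist of the holomorphic $F:\Sigma\to\mathcal H$ with $\|F\|_{\mathcal F}:=[e^{st}F]_{\mathcal H}<\infty$. By the mean value inequality, convergence in this norm implies locally uniform convergence, so $\mathcal F$ is complete. For $F\in\mathcal F$, integrate along the ray through $t$ to define
$$KF(t)=\int_0^te^{-(t-t')A}(I-\Pi)F(t')\,dt'-\int_t^\infty e^{-(t-t')A}\Pi F(t')\,dt'.$$
After the substitution $t'=\tau t$, the integrals over compact ranges of $\tau>0$ are holomorphic in $t$. They converge locally uniformly, by the Cauchy–Schwarz inequality. Thus $KF$ is holomorphic.

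On the ray of angle $\vartheta$, the function $e^{st}KF$ is the convolution of $e^{i\vartheta}e^{st}F$, extended by zero to $\tau<0$, with the decaying Green function of $d/d\tau+e^{i\vartheta}(A-s)$. By (12) and Plancherel's theorem, its norm in $H^1(\mathbb R;L^2)\cap L^2(\mathbb R;H^2)$ is at most $C\|F\|_{\mathcal F}$. That space embeds in the bounded continuous $H^1$-valued functions, and $H^1\subset L^\infty$ on an interval. Therefore
$$\sup_\Sigma\|e^{st}KF\|_\infty+[e^{st}KF]_{H^2}\le C\|F\|_{\mathcal F}. \tag{13}$$
The equation $(KF)'+AKF=F$ holds almost everywhere on each ray, hence everywhere because $A$ is closed. It shows that $KF$ is holomorphic with values in the domain of $A$.

*Step 3: the nonlinear equation.* Problem (9) is $w_t+Aw=\mathcal N(w)$, where
$$\mathcal N(w)=w^2+w^3-(2w+w^2)Aw.$$
Put $\|w\|_*=\sup_\Sigma\|e^{st/2}w\|_\infty+[e^{st/2}w]_{H^2}$. Estimating one factor in each product in $L^2$ and the others in $L^\infty$, we find on the unit ball of this norm that
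$$\|\mathcal N(w)-\mathcal N(\tilde w)\|_{\mathcal F}\le C(\|w\|_*+\|\tilde w\|_*)\|w-\tilde w\|_*.$$
Also $\|e^{-pt}e_p\|_*<\infty$ because $s<2p$, and $\|KF\|_*\le C\|F\|_{\mathcal F}$ by (13). For a suitable $C_1$ and all small $\varepsilon$, the map
$$F\mapsto\mathcal N(\varepsilon e^{-pt}e_p+KF)$$
is therefore a contraction of the ball $\|F\|_{\mathcal F}\le C_1\varepsilon^2$. It preserves the symmetry $F(\bar t)=\overline{F(t)}$.

For its fixed point, $w=\varepsilon e^{-pt}e_p+KF$ solves (9) on $\Sigma$, is real for real $t$, and satisfies $|w|\le1/2$. The bound in (10) holds on $\Sigma$ by (13). Since $w$ is holomorphic with values in $C^1[-\bar z,\bar z]$, solving (9) for $w_{yy}$ shows inductively that it is holomorphic with values in every $C^k$.

Finally choose $t_0>0$, depending only on $\theta$, with $S+t_0\subset\Sigma$. Replace $w(y,t)$ by $w(y,t+t_0)$, and rename $\varepsilon e^{-pt_0}$ as $\varepsilon$. $\square$

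**Proof of Theorem 1.** *Step 1: the density.* On the sector $|\arg\mu|\le3\pi/4$, $\mu\ne0$, let $t(\mu)=\frac12\log(1+1/\mu)$. There $|1+\mu|\ge\max\{1,|\mu|\}/\sqrt2$, so $t(\mu)\in S$. We seek an even density $f$ with
$$\int_{\mathbb R} f(x)e^{-\mu x^2/2}dx=(1+\mu)^{-1/2}\big(1+w(0,t(\mu))\big)\qquad(\mu>0). \tag{14}$$

Let $\mathcal C$ be the boundary of the sector, traversed upward. Suppose $\Theta$ is holomorphic on the sector and $|\Theta(\mu)|\le L\min\{|\mu|^{\beta/2},|\mu|^{-1/2}\}$ with $\beta>0$. Define, for $x\ne0$,
$$f_\Theta(x)=\frac{|x|}{4\pi i}\int_{\mathcal C}e^{\mu x^2/2}\Theta(\mu)\,d\mu.$$
Since $\operatorname{Re}\mu=-|\mu|/\sqrt2$ on $\mathcal C$, we have $|f_\Theta(x)|\le CL(1+|x|)^{-\beta-1}$. By Fubini's theorem and Cauchy's formula, for $\nu>0$,
$$\int_{\mathbb R} f_\Theta(x)e^{-\nu x^2/2}dx=\frac1{2\pi i}\int_{\mathcal C}\frac{\Theta(\mu)}{\nu-\mu}\,d\mu=\Theta(\nu).$$

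By (10), the right side of (14) is $(1+\mu)^{-1/2}+\varepsilon\Theta_1+\Theta_2$. Here $\Theta_1=\mu^{p/2}(1+\mu)^{-(p+1)/2}$ satisfies the bound above with $\beta=p$, and $\Theta_2$ satisfies it with $\beta=s$ and $L=C\varepsilon^2$. Hence (14) holds for the real, even, bounded function
$$f=\varphi+\varepsilon f_{\Theta_1}+f_{\Theta_2},\qquad |f_{\Theta_2}(x)|\le C\varepsilon^2(1+|x|)^{-s-1}.$$
On $\mathcal C$ we have $\Theta_1=\mu^{p/2}+O(|\mu|^{p/2+1})$, so Hankel's formula gives
$$f_{\Theta_1}(x)=\frac{2^{p/2}}{\Gamma(-p/2)}|x|^{-p-1}+O(|x|^{-p-3})\quad\text{as }|x|\to\infty.$$
The leading coefficient is nonzero because $p$ is not an even integer. Give $\varepsilon$ its sign.

Since $s>p$, there is $x_0$, independent of small $\varepsilon$, such that $\varepsilon f_{\Theta_1}+f_{\Theta_2}>0$ for $|x|\geq x_0$. For $|x|\le x_0$, the term $\varphi$ dominates once $\varepsilon$ is small. So $f$ is positive and has the stated tails. As $\mu\downarrow0$, the right side of (14) is $1-\mu/2+o(\mu)$. Hence $f$ has total mass 1 and variance 1. Let $\xi$ have density $f$.

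*Step 2: the quantiles.* For $t>0$ let $\Psi(x,t)$ be the distribution function of $Z_{e^{-t}}$. It solves the Ornstein–Uhlenbeck equation
$$\Psi_t=\Psi_{xx}+x\Psi_x. \tag{15}$$
By symmetry $\Psi(0,t)=1/2$. With $a=e^{-t}$ and $\mu=a^2/(1-a^2)$ we have $t(\mu)=t$, so (14) gives
$$\Psi_x(0,t)=\varphi(0)(1+\mu)^{1/2}Ee^{-\mu\xi^2/2}=\varphi(0)(1+w(0,t)).$$

Put $g=1+w$ and $T(y,t)=\int_0^y dy'/g(y',t)$ for $|y|\le\bar z$. Equation (9) says that $g_t=g^2(g_{yy}-yg_y)+g-g^3$. It follows that
$$T_t=-T+yg-g_y,$$
because both sides are odd in $y$ and have the same $y$-derivative. Define $\tilde\Psi$ on $|x|\le T(\bar z,t)$ by $\tilde\Psi(T(y,t),t)=\Phi(y)$. At $x=T(y,t)$,
$$\tilde\Psi_x=\varphi(y) g,\qquad\tilde\Psi_{xx}=\varphi(y) g\,(g_y-yg),\qquad\tilde\Psi_t=-\varphi(y) g\,T_t.$$
Thus $\tilde\Psi$ also solves (15), and it has the same value and $x$-derivative at $x=0$ as $\Psi$.

Smooth solutions of (15) are analytic in $x$, since the variables $(e^tx,e^{2t}/2)$ turn (15) into the heat equation. Their Taylor coefficients at $x=0$ obey
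$$\partial_x^{k+2}\Psi(0,t)=(\partial_t-k)\partial_x^k\Psi(0,t).$$
Therefore $\tilde\Psi=\Psi$ on $|x|\le T(\bar z,t)$. In particular, the density of $Z_{e^{-t}}$ at its $\alpha_i$-quantile $x_i$ is $\varphi(z_i)(1+w(z_i,t))$.

*Step 3: invisibility.* Write $Z=Z_{e^{-t}}$. At fixed $x$, equation (15) gives
$$\partial_tE(x-Z)_+=\Psi_x(x,t)+E[Z;Z\le x].$$
Differentiate (3) at the minimizer $x_i$, where $E[Z;Z\le x_i]=-\alpha_i\mathrm{CVaR}^\Delta_{\alpha_i}(Z)$, and sum with weights $\gamma_i$. The result is
$$\frac d{dt}\mathcal D(Z)=-\mathcal D(Z)+\sum_i\gamma_i\varphi(z_i)(1+w(z_i,t))=-\mathcal D(Z)+\mathcal D(G),$$
because $\ell(w)=0$. So $\mathcal D(Z)-\mathcal D(G)$ is a multiple of $e^{-t}$. By Proposition 3 it is $O(e^{-2t})$, and hence it vanishes. Symmetry, homogeneity and continuity now give (1). $\square$

**Example 1** (a single level). *For every $\alpha\ne1/2$, the measure $\mathrm{CVaR}_\alpha^\Delta$ has invisible power-tailed factors with arbitrarily large finite moment index. For $\alpha<\Phi(-1)\approx0.159$, it has one with infinite kurtosis.*

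**Detail.** The first assertion combines Theorem 1 with Proposition 2(b). Since $e_4=1-y^2$, we have $p_1=4$ when $z=1$, so $2<p_1<4$ when $z>1$. Numerically, $p_1$ is about $3.06$, $2.50$ and $2.26$ at the levels $0.10$, $0.05$ and $0.025$. $\square$

# 4 Characterization of Tails

For regular measures, the construction has found all possible moment indices. We use two classical facts about the transform $\int_0^\infty e^{-vx}\,dN(x)$ of a nondecreasing function $N$.

- *Landau's theorem* [18]: a finite abscissa of convergence is a singular point of the transform.
- *The Wiener–Ikehara theorem* [9]: if the transform converges for $\operatorname{Re}v>1$, and its difference from $c/(v-1)$ extends continuously to $\operatorname{Re}v\ge1$, then $e^{-x}N(x)\to c$.

**Theorem 2** (moment indices of invisible factors). *Let $\mathcal D$ in (2) be regular. The moment indices of the nonnormal factors invisible to $\mathcal D$ are exactly the zeros of $\Lambda$ in $(2,\infty)$. Such factors therefore exist if no level equals 1/2, and they never have moments of all orders. Those of their integer moments that exist agree with the normal ones.*

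**Proof.** A regular measure has a level other than 1/2, and its index function has no even integer zero. By Theorem 1, every zero in $(2,\infty)$ is a moment index. Proposition 2(a) gives the existence assertion.

Conversely, let $\xi$ be invisible and nonnormal, with moment index $r$. By (1) and (6),
$$\sum_i\gamma_i\Delta_a(z_i)=O(\|\Delta_a\|^2)\quad\text{as }a\to0. \tag{16}$$

Suppose some existing integer moment differs from the normal one. Let $k\ge3$ be the lowest such order, and put $\delta=E\xi^k-EG^k$. Then $M(u)-1=\delta(iu)^k/k!+o(|u|^k)$. By (7), (8) and dominated convergence,
$$a^{-k}\Delta_a(x)\to\delta\,\mathrm{He}_{k-2}(x)\varphi(x)/k!.$$
Now (16) forces $h_{k-2}=0$, contrary to regularity. So all existing integer moments are normal. Since the normal law is determined by its moments, $r<\infty$.

Choose $s\ge2$ with $E|\xi|^s<\infty$ and $s+2>r$. Taylor's formula gives $M(u)-1=O(|u|^s)$, so the left side of (16) is $O(|a|^{2s})$. Average it over $\pm a$ and use (7). With $P(u)=\sum_i\gamma_i\cos(uz_i)$, we obtain
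$$R(a):=\frac1\pi\int_0^{1/a}P(u)\,\frac{\operatorname{Re}M(au)-1}{u^2}\,e^{-u^2/2}du=O(a^{2s})\quad\text{as }a\downarrow0.$$
The omitted range $u>1/a$ contributes less than any power of $a$, because $|M(au)|\le e^{a^2u^2/2}$.

Also $R(a)=O(a)$ as $a\to\infty$, since $M(u)-1=O(u^2)$ on $[0,1]$. Hence
$$J(q)=\int_0^\infty a^{-q-1}R(a)\,da$$
is holomorphic for $1<\operatorname{Re}q<2s$. For $1<\operatorname{Re}q<2$, Fubini's theorem gives
$$J(q)=\Lambda(q)I(q),\qquad I(q)=\int_0^1(\operatorname{Re}M(u)-1)\,u^{-q-1}du. \tag{17}$$

In the same strip, the classical formula for absolute moments reads
$$E|\xi|^q-E|G|^q=-\frac2\pi\Gamma(q+1)\sin\frac{\pi q}2\int_0^\infty\big(\operatorname{Re}\chi(u)-e^{-u^2/2}\big)u^{-q-1}du.$$
The last integral differs from $I(q)$ by a function holomorphic for $1<\operatorname{Re}q<s+2$. Indeed, the part over $u>1$ causes no difficulty, and on $[0,1]$ the integrands differ by $(e^{-u^2/2}-1)(\operatorname{Re}M(u)-1)u^{-q-1}$. Since $2s\geq s+2$, equation (17) continues $E|\xi|^q$ meromorphically to $1<\operatorname{Re}q<s+2$, in the form
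$$E|\xi|^q=-\frac2\pi\Gamma(q+1)\sin\frac{\pi q}2\cdot\frac{J(q)}{\Lambda(q)}+\text{a holomorphic function}. \tag{18}$$
By Landau's theorem this continuation is singular at $q=r$. So $\Lambda(r)=0$, and $r>2$ because $\Lambda(2)>0$. $\square$

Thus a regular mixture characterizes normality through (1) exactly when its index function has no zero in $(2,\infty)$. This can happen with two levels.

**Example 2** (a mixture that detects every nonnormal factor). *Let $\alpha$ be a regular level, and let $\lambda\in(0,1)$ satisfy $2\lambda\ge(1-\lambda)/\alpha$. Then only normal factors are invisible to $\lambda\,\mathrm{CVaR}^\Delta_{1/2}+(1-\lambda)\,\mathrm{CVaR}^\Delta_\alpha$.*

**Detail.** For real $q>1$ and $z\ne0$ we have $|W_q(z)|<W_q(0)$, so $\Lambda(q)>0$. This also gives $h_k\ne0$ for even $k$. For odd $k$ the median contributes nothing to $h_k$, which is then nonzero by the choice of $\alpha$. Theorem 2 applies. $\square$

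For a single level, the tails themselves can be identified.

**Theorem 3** (balanced power tails). *Let $\alpha$ be a regular level, and let $\xi$ be a nonnormal factor invisible to $\mathrm{CVaR}^\Delta_\alpha$. Then for some $j$ and some $C>0$,*
$$P[\xi>x]\sim P[\xi<-x]\sim Cx^{-p_j}\quad\text{as }x\to\infty.$$

**Proof.** By Theorem 2, the moment index $r$ is some $p_j$. By (18) and Proposition 2(b), $E|\xi|^q$ has a simple pole at $r$ and no other singularity on the line $\operatorname{Re}q=r$.

Repeat the argument with the half-difference of (16) at $\pm a$. Writing $z=\Phi^{-1}(\alpha)$, this replaces $\operatorname{Re}M-1$ by $\operatorname{Im}M$, and $W_q(z)$ by
$$V_q(z)=\frac1\pi\int_0^\infty u^{q-2}\sin(uz)e^{-u^2/2}du.$$
Since $E\xi=0$, the corresponding moment formula for $1<\operatorname{Re}q<2$ is
$$E[\operatorname{sgn}(\xi)|\xi|^q]=\frac2\pi\Gamma(q+1)\cos\frac{\pi q}2\int_0^\infty\operatorname{Im}\chi(u)\,u^{-q-1}du.$$
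So this signed moment continues meromorphically to $1<\operatorname{Re}q<s+2$, with poles only at zeros of $V_q(z)$.

The function $e^{y^2/2}V_q(y)$ is a nonzero odd solution of $Bv=qv$. The zeros of $V_q(z)$ are therefore Dirichlet eigenvalues, and so they are real. None of them equals $r$, because two independent solutions cannot both vanish at $z$. Hence the signed moment is holomorphic along $\operatorname{Re}q=r$.

It follows that $E\xi_+^q$ and $E\xi_-^q$ have simple poles at $r$ with the same residue, and no other singularity on that line. Apply the Wiener–Ikehara theorem to
$$N_\pm(x)=E[\xi_\pm^{r+1};\,1<\xi_\pm\le e^x].$$
It gives $N_\pm(x)\sim ce^x$ with the same $c>0$ for both signs. Integration by parts yields $P[\pm\xi>x]\sim(c/r)x^{-r}$. $\square$

# 5 Several Nonnormal Factors

Two factors that are separately invisible interact at second order, and this interaction generally exposes them.

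**Theorem 4** (at most one nonnormal factor). *There is a countable set of levels outside of which the following statements hold for $\mathcal D=\mathrm{CVaR}^\Delta_\alpha$.*

(a) *Let $\mathcal V$ be spanned by finitely many independent factors, at least two in number and at least one of them normal. Then $\mathcal D$-regression agrees with least squares on $\mathcal V$ if and only if at most one factor is nonnormal and that factor is invisible.*

(b) *If agreement holds on the span of an infinite sequence of independent, identically distributed factors, then those factors are normal.*

**Proof.** *Step 1: the exceptional set.* With $z=|\Phi^{-1}(\alpha)|$ and $p_j=p_j(z)$, put
$$C_{jk}(z)=W_{p_j+p_k}(z)+\frac{W_{p_j}'(z)W_{p_k}'(z)}{\varphi(z)},$$
where primes denote derivatives in the argument of $W$. Exclude the irregular levels, the levels at which some $p_j$ is an integer, and those at which some $C_{jk}$ vanishes. The first two sets are countable, the second by Proposition 2(b). Each $C_{jk}$ is analytic on $(0,\infty)$, so it remains to show that it is not identically zero.

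Let $z\downarrow0$. The potential $y^2/4+3/2$ stays bounded, so the min–max principle gives $z\sqrt{p_j}\to(2j-1)\pi/2$. By (4) and (5),
$$\frac{W_{p_j+p_k}(z)}{W_{p_j+p_k}(0)}\to\cos\Big(\frac\pi2\sqrt{(2j-1)^2+(2k-1)^2}\Big),\qquad\frac{W'_{p_j}(z)}{W_{p_j}(0)}=O(1/z).$$
The cosine is nonzero, because the square root of an even integer is not an odd integer. By (4) and Stirling's formula, the ratio $W_{p_j+p_k}(0)/(W_{p_j}(0)W_{p_k}(0))$ grows faster than any power of $1/z$. So the first term of $C_{jk}$ dominates, and $C_{jk}(z)\ne0$ for small $z$.

*Step 2: the characteristic function.* Let $\alpha$ be a level not excluded, and let $\xi$ be invisible and nonnormal, with noninteger index $p$. We claim that
$$M(u)-1\sim c|u|^p\quad\text{as }u\to0,\qquad\text{with real }c\ne0. \tag{19}$$
Put $n=\lfloor p\rfloor$ and $\rho(y)=e^{iy}-\sum_{l\le n}(iy)^l/l!$. The first $n$ moments of $\xi$ are normal by Theorem 2, so $\chi(u)-e^{-u^2/2}=E\rho(u\xi)+O(|u|^{n+1})$. For $u>0$,
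$$E\rho(u\xi)=\int_0^\infty\big(\rho'(y)P[\xi>y/u]-\rho'(-y)P[\xi<-y/u]\big)\,dy.$$
Here $|\rho'(y)|\le C\min\{|y|^n,|y|^{n-1}\}$. Theorem 3, dominated convergence and an integration by parts show that $u^{-p}E\rho(u\xi)$ tends to a positive multiple of
$$\int_0^\infty\operatorname{Re}\rho(y)\,y^{-p-1}dy=\Gamma(-p)\cos(\pi p/2)\ne0.$$
Complex conjugation covers $u<0$, and (19) follows.

*Step 3: the interaction.* Suppose agreement holds on the span of independent $G,\xi_1,\xi_2$, with both $\xi_1$ and $\xi_2$ nonnormal. By Proposition 1 both are invisible. Let $p_j,p_k$ be their indices and $c_1,c_2$ their constants in (19). For small $\eta>0$ put
$$a_1=\eta^{1/p_j},\qquad a_2=\eta^{1/p_k},\qquad X=a_1\xi_1+a_2\xi_2+\sqrt{1-a_1^2-a_2^2}\,G.$$
The characteristic function of $X$ is $M_1(a_1u)M_2(a_2u)e^{-u^2/2}$. Use the identity
$$M_1M_2-1=(M_1-1)+(M_2-1)+(M_1-1)(M_2-1)$$
in the analogue of (7) to split $\Delta_X=\Delta^{[1]}+\Delta^{[2]}+\Delta^{[3]}$. By (8), (19) and dominated convergence, in the norm $\|\cdot\|$,
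$$\eta^{-1}\Delta^{[1]}\to-c_1W_{p_j},\qquad\eta^{-1}\Delta^{[2]}\to-c_2W_{p_k},\qquad\eta^{-2}\Delta^{[3]}\to-c_1c_2W_{p_j+p_k}.$$

The left side of (6) vanishes for $X$. It also vanishes for the two one-factor variables that produce $\Delta^{[1]}$ and $\Delta^{[2]}$. Subtracting those two identities from the first leaves, at the point $\Phi^{-1}(\alpha)$,
$$\Delta^{[3]}-(\Delta^{[1]})'(\Delta^{[2]})'/\varphi=O(\eta^3).$$
Dividing by $\eta^2$ and passing to the limit gives $c_1c_2C_{jk}(z)=0$, a contradiction. Together with Proposition 1, this proves (a).

For (b), Proposition 1 gives a constant $\kappa$ such that
$$\mathcal D\Big(a_1\xi_1+a_2\xi_2+b\,\frac{\xi_3+\cdots+\xi_{n+2}}{\sqrt n}\Big)=\kappa\sqrt{a_1^2+a_2^2+b^2}$$
for all $n,a_1,a_2,b$. CVaR is continuous under convergence in distribution with bounded variances. By the central limit theorem, the identity therefore holds with $G$ in place of the normalized sum. Part (a) shows that $\xi_1$ and $\xi_2$ cannot both be nonnormal, and they have the same law. $\square$

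# 6 Conclusions

Agreement between CVaR regression and least squares does not force independent factors to be normal. At every level except the median, a factor with power tails can be present while the normal formula for CVaR remains exact for all combinations with normal factors. A diagnostic that compares the two sets of coefficients then has no population discrepancy to detect.

For regular finite mixtures, the moment indices of the invisible nonnormal factors have been determined completely by the index function. Some mixtures of two levels admit no such factor. For a generic single level, the tails must be balanced power tails, and only one nonnormal factor can be concealed in the presence of a normal one.

Several questions remain open. We have not decided whether a nonnormal factor with all moments can be invisible at an irregular level, or whether any nonnormal factor is invisible at the median. We also do not know whether Theorem 4(a) has a counterpart for three or more factors none of which is normal.
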